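\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Safe Screening For Sparse Support Vector Machine, and Linear Programming, in Least Squares Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Primal Form of Sparse SVM}
Let $X\in\IR^{m\times n}$ be a data matrix whose columns $x_1,\ldots,x_n$ are samples and whose rows $f_1^\top,\ldots,f_m^\top$ are features. The labels are $y_i\in\{-1,+1\}$, and both classes occur. Write $u^+=\max(u,0)$. For $\lambda>0$, the sparse support vector machine (SVM) minimizes
\begin{equation}
P(w,b)=\frac12\sum_{i=1}^n\Big(\big(1-y_i(w^\top x_i+b)\big)^+\Big)^2+\lambda\|w\|_1 .
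\end{equation}
A screening rule is \emph{safe} if it removes only features whose weight is zero in every minimizer. The safe rule of Zhao and Liu~\cite{ZL} costs $O(mn)$ operations. It starts from an exact solution at a larger $\lambda$, and it carries no guarantee on how much it removes.

We show that $\tO(mn+n^\omega)$ operations suffice, for every data set and every $\lambda$, to remove safely all features that are inactive by a margin $\delta$, and also to train the model to accuracy $\varepsilon$ (Theorem~\ref{th:svm}). Here $\omega<2.372$ is any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations~\cite{ADVXXZ}. The dependence on $1/\delta$, $1/\varepsilon$ and the scale of the data is polylogarithmic. The result follows from a general one: linear and convex quadratic programs with $N$ constraints and $d$ variables can be solved to high accuracy in $\tO(Nd+d^\omega)$ operations (Theorem~\ref{th:qp}).

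We count exact operations on real numbers, including $\sqrt{\cdot}$, $\exp$, $\log$ and uniform random draws. The notation $\tO$ hides powers of logarithms, which we do not optimize. No claim is made about bit complexity or practical speed.

\section{The Dual Form and the Screening Test}
Let $\hat f_j=\mathrm{diag}(y)f_j$. The dual problem, derived in~\cite{ZL}, is
\begin{equation}
\max\ D(\alpha)=\one^\top\alpha-\tfrac12\|\alpha\|_2^2
\quad s.t.\quad |\hat f_j^\top\alpha|\le\lambda~~(j\le m),\quad y^\top\alpha=0,\quad\alpha\ge0 .\label{eq:dual}
\end{equation}
Strong duality holds, also when each feature has its own penalty $\lambda_j>0$. The maximizer $\alpha^\star$ is unique, and feature $j$ has zero weight in every minimizer if $|\hat f_j^\top\alpha^\star|<\lambda$. We call it \emph{inactive by a margin $\delta$} if $|\hat f_j^\top\alpha^\star|\le(1-\delta)\lambda$.

For a feasible $\alpha$ and any $(w,b)$, the variational inequality at $\alpha^\star$ gives
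\begin{equation}
\tfrac12\|\alpha-\alpha^\star\|_2^2\le D(\alpha^\star)-D(\alpha)\le P(w,b)-D(\alpha).\label{eq:gap}
\end{equation}
So, if the right side is at most $\varepsilon_1$, it is safe to remove every feature with
\begin{equation}
|\hat f_j^\top\alpha|+\|f_j\|_2\sqrt{2\varepsilon_1}<\lambda.\label{eq:test}
\end{equation}
Safe screening was introduced in~\cite{EVR}, and Eq.~(\ref{eq:test}) is the gap safe test~\cite{NFGS}. The test is cheap. The difficulty is to reach a small gap at a similar cost.

\section{The Cost of Reaching a Small Gap}
Eq.~(\ref{eq:dual}) has $N=O(m+n)$ constraints on $d=n$ variables. For dense linear programs of this shape, two kinds of high accuracy bounds are known.

For $N\gg d$, van den Brand, Lee, Sidford and Song~\cite{BLSS} obtained $\tO(Nd+d^3)$, and this was improved to $\tO(Nd+d^{2.5})$ in~\cite{BLLSSSW}. For $N\approx d$, Cohen, Lee and Song~\cite{CLS} obtained about $N^\omega$ for the current value of $\omega$; see also~\cite{JSWZ}. A recent preprint~\cite{TMM} announces matrix multiplication time without this qualification.

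To our knowledge, $\tO(Nd+d^\omega)$ has not been obtained before. It is polynomially smaller than both $Nd+d^{2.5}$ and $N^\omega$ whenever $N=d^{1+c}$ with $0<c<1/2$. It also matches the best known bound for unconstrained dense least squares. The first term is the size of the input. A smaller exponent in the second term would give a faster high accuracy solver for dense linear systems with polynomial condition number.

Section~\ref{sec:pair} gives a stochastic method for a coarse complementarity problem. It uses no matrix multiplication or inversion. Section~\ref{sec:lp} shows that polylogarithmically many such problems solve a system of linear inequalities, and Section~\ref{sec:qp} adds an objective. These three sections do not use the SVM notation.

\section{Computing an Approximate Complementary Pair}\label{sec:pair}
Tucker~\cite{Tucker} proved that every skew-symmetric matrix $J$ has a vector $Z\ge0$ with $JZ\ge0$ and $Z+JZ>0$. We compute a coarse version of such a vector. The input consists of matrices $U,V\in\IR^{p\times r}$, weights $a\in\IR^p$ and a number $\kappa\ge1$. We assume that $J=UV^\top$ is skew-symmetric and that, for all $k$ and $l$,
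\begin{equation}
|J_{kl}|\le1,\qquad \sum_{l}J_{kl}^2\le\kappa,\qquad a_k\ge\frac1\kappa,\qquad W=\sum_k a_k\ge2.\label{eq:ass}
\end{equation}
In particular $p\le\kappa W$. The goal is to find $Z\in\IR^p$ and $\bar v\in\IR^r$ such that
\begin{equation}
JZ\ge-\Lambda\one,\qquad U\bar v\ge-\Lambda\one,\qquad Z_k\big(1+(U\bar v)_k^+\big)\ge\frac{a_k}{9}\quad(k\le p),\label{eq:goal}
\end{equation}
with $\Lambda=O(\log(\kappa W))$. The matrix $J$ is never formed.

\subsection{Constructing The Energy $\Psi$}
Set
$$\Gamma=20+2\log W,\qquad M_0=(\Gamma+1)W,\qquad M=300M_0,$$
and let $T=2^L$ be the power of two in $[2000M,4000M)$. Then $\log(1+T)\le\Gamma$. Define
$$
\phi(x)=\begin{cases}\Gamma+e^{-x},&x\le0,\\ \Gamma+1-\log(1+x),&x\ge0,\end{cases}
\qquad
g(x)=-\phi'(x)=\begin{cases}e^{-x},&x\le0,\\ 1/(1+x),&x\ge0.\end{cases}
$$
We have $-(\log g)'(x)=1/(1+x^+)$ and $\phi''(x)=g(x)/(1+x^+)$. The function $\phi''$ is decreasing, so $g$ is convex. Also, $\log\phi''$ is $2$-Lipschitz, and $0<g(x)\le\phi(x)$ for $x\le T$.

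For $u,u^\circ\in\IR^p$ let
$$\Psi(u)=\sum_ka_k\phi(u_k),\qquad z(u)=-\nabla\Psi(u),$$
$$B(u,u^\circ)=\Psi(u)-\Psi(u^\circ)-\nabla\Psi(u^\circ)^\top(u-u^\circ).$$
Thus $z_k(u)=a_kg(u_k)$ and $\Psi(0)=M_0$. Since $J$ is skew-symmetric, the flow $\dot u=Jz(u)$ conserves $\Psi$, and so no coordinate becomes very negative. We simulate this flow for one unit of time. The flow may oscillate quickly, and following the oscillations would be expensive. We therefore damp it at every dyadic time scale, and charge the work to the energy that the damping removes. The next lemma relates energy to movement.

\begin{lemma}\label{lem:breg}
For all $u$ and $u^\circ$,
$$B(u,u^\circ)\ge\frac1{15}\sum_k\max\{a_k,z_k(u)\}\min\Big\{1,\frac{(u^\circ_k-u_k)^2}{(1+u_k^+)^2}\Big\}.$$
\end{lemma}
\begin{proof}
Coordinate $k$ contributes the integral of $a_k|x-u_k|\phi''(x)$ over the interval between $u_k$ and $u_k^\circ$. If $|x-u_k|\le1+u_k^+$, then $\phi''(x)\ge e^{-2}\phi''(u_k)$. For $x\le u_k$ this follows from monotonicity. For $u_k<0$ it follows from the Lipschitz bound. For $x>u_k\ge0$ the ratio is at least $1/4$. So the contribution is at least
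$$\tfrac12e^{-2}a_k\phi''(u_k)\min\{|u_k^\circ-u_k|,\,1+u_k^+\}^2 .$$
Finally, $\phi''(x)(1+x^+)^2=\max\{1,g(x)\}$ and $2e^2<15$.
\end{proof}

\subsection{Estimating $z(u)$ from a Reference Point}
The algorithm stores a \emph{reference} $\tilde u\in\IR^p$, together with
$$\tilde z=z(\tilde u),\quad S=\sum_k\tilde z_k,\quad m_k=\max\{1,\sqrt{\tilde z_k}\},\quad \rho_k=\frac{m_k}{1+\tilde u_k^+},\quad \underline z_k=\tilde z_k-\frac{\tilde z_k}{2m_k}.$$
The reference is \emph{valid for $u$} if $\rho_k|u_k-\tilde u_k|\le1/4$ for all $k$. Thus heavy coordinates are tracked more precisely than light ones.

To estimate $z=z(u)$, draw $q=\lceil\kappa\rceil$ independent indices $k_1,\ldots,k_q$ with probabilities $\tilde z_k/S$, and set
\begin{equation}
\hat z=\underline z+\frac Sq\sum_{i=1}^q\frac{z_{k_i}-\underline z_{k_i}}{\tilde z_{k_i}}\,\mathbf e_{k_i},\label{eq:est}
\end{equation}
where $\mathbf e_k$ is the $k$th unit vector. Sampling only a correction to a reference is the variance reduction idea used for matrix games in~\cite{CJST}.

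\begin{lemma}\label{lem:est}
If the reference is valid for $u$, then $\tilde z/2\le z\le3\tilde z/2$, and
$$\E\hat z=z,\qquad \hat z\ge z/3,\qquad \|\hat z\|_1\le2S,\qquad \mathrm{Var}\big((J\hat z)_l\big)\le S\quad(l\le p).$$
\end{lemma}
\begin{proof}
We have $|u_k-\tilde u_k|\le(1+\tilde u_k^+)/(4m_k)$. Every $x$ between $u_k$ and $\tilde u_k$ therefore has $1+x^+\ge\frac34(1+\tilde u_k^+)$. Integrating $(\log g)'$ gives $|\log(z_k/\tilde z_k)|\le1/(3m_k)$, and hence $|z_k-\tilde z_k|\le\tilde z_k/(2m_k)$. It follows that
$$\underline z_k\ge\frac{\tilde z_k}2\ge\frac{z_k}3,\qquad 0\le z_k-\underline z_k\le\frac{\tilde z_k}{m_k}=\min\{\tilde z_k,\sqrt{\tilde z_k}\}.$$
This gives the deterministic bounds. The estimate is unbiased by construction. The variance is at most
$$\frac Sq\sum_kJ_{lk}^2\frac{(z_k-\underline z_k)^2}{\tilde z_k}\le\frac{S\kappa}q\le S.\qedhere$$
\end{proof}

\subsection{One Step}
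We use the extragradient step in its mirror-prox form~\cite{Nem}:
\begin{equation}
u'=u+\frac1TJ\hat z,\qquad u''=u+\frac1TJ\hat z'.\label{eq:step}
\end{equation}
Here $\hat z$ estimates $z=z(u)$ from a reference valid for $u$. Once $u'$ is known, $\hat z'$ estimates $z'=z(u')$, with new samples, from a reference valid for $u'$.

\begin{lemma}\label{lem:step}
Suppose that the first reference has $S\le M/6$. Then $\|z'\|_1\le M$, the points $u'$ and $u''$ are within $10^{-3}$ of $u$ in every coordinate, and
$$\E\Big[\Psi(u'')-\Psi(u)+\tfrac12B(u,u')\Big]\le\frac{6M^2}{T^2}.$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:est} and $|J_{kl}|\le1$, we have $\|z\|_1\le M/4$ and $\|u'-u\|_\infty\le2M/T\le10^{-3}$. Thus $\|z'\|_1\le M/2$, and the second reference has $S\le M$. This gives $\|u''-u\|_\infty\le10^{-3}$.

Let $c_k=a_k\phi''(u_k)\le z_k$ and $\|x\|_c^2=\sum_kc_kx_k^2$. Then $\sum_kc_k\le M$. Within $10^{-3}$ of $u_k$, the function $a_k\phi''$ lies between $c_k/2$ and $2c_k$. Therefore
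$$B(u'',u')\le\|u''-u'\|_c^2,\qquad B(u,u')\ge\tfrac14\|u'-u\|_c^2 .$$
By the Cauchy--Schwarz inequality,
$$\|J(z'-z)\|_c^2\le M\|z'-z\|_1^2\le4M^2\|u'-u\|_c^2\le16M^2B(u,u').$$
Write $\hat z'-\hat z=(\hat z'-z')+(z'-z)+(z-\hat z)$. The variance bound of Lemma~\ref{lem:est} gives
$$\E B(u'',u')\le\frac3{T^2}\Big(2M^2+16M^2\,\E B(u,u')\Big)\le\frac{6M^2}{T^2}+\tfrac12\E B(u,u').$$
Now use the identity
$$\Psi(u'')-\Psi(u)=-\frac1T z'^\top J\hat z'+B(u'',u')-B(u,u').$$
Given $u'$, the first term on the right has mean $-z'^\top Jz'/T=0$.
\end{proof}

\subsection{Damping at Every Time Scale}
Let $\gamma=1/(L+2)$ and $\epsilon_0=1/(4(L+1))$. Note that $(1-\gamma)^{L+1}\ge1/e$. The operation \textsf{Refresh}$(u,u^\circ)$ finds the set
\begin{equation}
I=\{k:\ \rho_k|u^\circ_k-u_k|>\epsilon_0\}\label{eq:I}
\end{equation}
and then assigns $\tilde u_k=u_k^\circ$ for $k\in I$. Undoing it restores the previous reference. The algorithm sets $\tilde u=0$ and calls \textsf{Run}$(L,0)$.

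\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Function} \textsf{Run}$(j,u)$
\begin{enumerate}
\item If $j=0$: stop the whole algorithm with failure if $S>M/6$. Otherwise compute $u'$ by Eq.~(\ref{eq:step}), call \textsf{Refresh}$(u,u')$, compute $u''$ by Eq.~(\ref{eq:step}), and undo the refresh.
\item If $j>0$: compute $u'=\textsf{Run}(j-1,u)$, call \textsf{Refresh}$(u,u')$, compute $u''=\textsf{Run}(j-1,u')$, and undo the refresh.
\item Return $\gamma u+(1-\gamma)u''$.
\end{enumerate}
\end{minipage}}
\end{center}

A complete run makes $T$ steps. Line 3 is a Krasnoselskii--Mann average, applied at every node of the recursion.

\begin{lemma}\label{lem:valid}
The reference is valid for $u$ whenever $z(u)$ is estimated and whenever \textsf{Refresh}$(u,\cdot)$ is called.
\end{lemma}
\begin{proof}
At such a moment, the refreshes that have not been undone form a chain $(u^0,u^1),\ldots,(u^{i-1},u^i)$ with $u^0=0$, $u^i=u$ and $i\le L+1$. Fix $k$. Let $i_0$ be the last link whose set $I$ contained $k$, or $0$ if there is none. Then $\tilde u_k=u_k^{i_0}$. Each later link was tested with the present value of $\rho_k$, and so moves coordinate $k$ by at most $\epsilon_0/\rho_k$. Hence $\rho_k|u_k-\tilde u_k|\le(L+1)\epsilon_0=1/4$.
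\end{proof}

Let $\mathcal B$ be the sum of $B(u,u')$ over all completed steps, plus the sum of $B(\mathrm{input},\mathrm{output})$ over all completed calls of \textsf{Run}.

\begin{lemma}\label{lem:energy}
With probability at least $3/4$, the algorithm does not fail, its final point $u$ has $\Psi(u)\le M$, and $\mathcal B\le8eM_0/\gamma$.
\end{lemma}
\begin{proof}
Follow the current point $u$, which changes when a step is completed and when a call returns. By Lemma~\ref{lem:step}, all its coordinates stay below $T$. So $\Psi(u)\ge\|z(u)\|_1>0$ throughout.

Suppose that $i$ calls are open, with inputs $u^{[0]},\ldots,u^{[i-1]}$ listed from the outermost. Define
$$\mathcal E=\gamma\sum_{l<i}(1-\gamma)^l\,\Psi(u^{[l]})+(1-\gamma)^i\,\Psi(u).$$
Since $i\le L+1$, we have $\Psi(u)\le e\mathcal E$. There are three kinds of events.
\begin{itemize}
\item Opening a call leaves $\mathcal E$ unchanged.
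\item A step changes $\mathcal E$ by $(1-\gamma)^{L+1}(\Psi(u'')-\Psi(u))$.
\item Suppose that a call with input $u$ returns $u^\circ=\gamma u+(1-\gamma)u''$. Then
$$\gamma\Psi(u)+(1-\gamma)\Psi(u'')-\Psi(u^\circ)=\gamma B(u,u^\circ)+(1-\gamma)B(u'',u^\circ).$$
So $\mathcal E$ decreases by at least $(\gamma/e)B(u,u^\circ)$.
\end{itemize}
By Lemma~\ref{lem:step} and $\gamma\le1/2$, the quantity
$$\mathcal E+\frac\gamma e\,\mathcal B+\frac{6M^2}{T^2}\cdot(\text{number of remaining steps}),$$
frozen if the algorithm fails, is a nonnegative supermartingale. It starts at $M_0+6M^2/T\le2M_0$. By the maximal inequality, it never exceeds $8M_0$ with probability at least $3/4$. On this event $\Psi(u)\le8eM_0$ at all times. At the start of each step we then have $S\le2\|z(u)\|_1\le16eM_0<M/6$, so no failure occurs.
\end{proof}

This lemma bounds the movement at all time scales together by $\tO(W)$. We now turn that into a bound on the work.

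\subsection{Computing the Set $I$}
Every iterate has the form $u=Uv$, and only $v\in\IR^r$ is stored. One coordinate of $u$ then costs $O(r)$ operations. We also maintain $V^\top\underline z$, so the vector $V^\top\hat z$ needed in Eq.~(\ref{eq:step}) costs $\tO(\kappa r)$.

The set $I$ is found with a sketch whose candidates are checked exactly. Using checked sketches over dyadic time windows follows~\cite{BLSS}. Take a balanced binary tree with leaves $1,\ldots,p$. Let $\Omega$ be a matrix with $s=O(\log(\kappa W))$ rows, columns $\Omega_1,\ldots,\Omega_p$, and independent uniform entries $\pm1/\sqrt s$. Write $U_k$ for row $k$ of $U$. A node with leaf set $F$ stores
$$\sum_{k\in F}\tilde z_k\qquad\text{and}\qquad E_F=\sum_{k\in F}\rho_k\Omega_kU_k\in\IR^{s\times r}.$$
The first quantity is used to draw the indices in Eq.~(\ref{eq:est}). Building the tree costs $\tO(pr)$, and changing one $\tilde u_k$ costs $\tO(r)$.

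For $u=Uv$ and $u^\circ=Uv^\circ$, put $\Delta_k=\rho_k(u_k^\circ-u_k)$. By the Johnson--Lindenstrauss lemma for random signs~\cite{Ach}, for a fixed $\Delta$ and $F$,
\begin{equation}
\tfrac12\|\Delta_F\|_2\le\|E_F(v^\circ-v)\|_2\le2\|\Delta_F\|_2\label{eq:jl}
\end{equation}
holds with probability at least $1-2e^{-cs}$, where $c>0$ is an absolute constant. Search from the root. Expand a node when $\|E_F(v^\circ-v)\|_2\ge\epsilon_0/2$, and test each leaf that is reached exactly.

\begin{lemma}\label{lem:cost}
Suppose that the reference is valid for $u$ and that Eq.~(\ref{eq:jl}) holds at every node. Then the search returns $I$. The refresh and its undoing cost $\tO\big(r(1+\kappa B(u,u^\circ))\big)$ operations.
\end{lemma}
\begin{proof}
Every ancestor of an element of $I$ is expanded. Every expanded node has $\|\Delta_F\|_2\ge\epsilon_0/4$, and hence $\sum_{k\in F}\min\{1,\Delta_k^2\}\ge\epsilon_0^2/16$. So each level of the tree has at most $16\epsilon_0^{-2}\sum_k\min\{1,\Delta_k^2\}$ expanded nodes.

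Validity gives $1+u_k^+\le\frac54(1+\tilde u_k^+)$. Since $a_k\ge1/\kappa$, it also gives
$$m_k^2\le2\max\{1,z_k(u)\}\le2\kappa\max\{a_k,z_k(u)\}.$$
Therefore
$$\min\{1,\Delta_k^2\}\le4\kappa\max\{a_k,z_k(u)\}\min\Big\{1,\frac{(u_k^\circ-u_k)^2}{(1+u_k^+)^2}\Big\}.$$
By Lemma~\ref{lem:breg}, the sum over $k$ is at most $60\kappa B(u,u^\circ)$.
\end{proof}

The results of this section combine as follows.

\begin{theorem}\label{th:pair}
Under Eq.~(\ref{eq:ass}), a pair satisfying Eq.~(\ref{eq:goal}) with $\Lambda=\log(\kappa M)$ can be computed, with probability at least $2/3$, in $r\kappa W\log^{O(1)}(\kappa W)$ operations. A proposed pair can be checked in $O(pr)$ operations.
\end{theorem}
\begin{proof}
Consider first the ideal run, in which every set $I$ is given exactly by Eq.~(\ref{eq:I}). This run is independent of $\Omega$ and makes fewer than $2T$ refreshes. By a union bound, Eq.~(\ref{eq:jl}) holds at all nodes in all its refreshes with probability at least $0.99$. In that case the implemented run coincides with the ideal run. Assume this, and assume the event of Lemma~\ref{lem:energy}. Both hold with probability at least $0.74$.

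Let $u'_t=Uv'_t$ and $\hat z'_t$ be the vectors of step $t$. We output
$$Z=\frac{(1-\gamma)^{L+1}}T\sum_{t=1}^T\hat z'_t,\qquad \bar v=\frac1T\sum_{t=1}^Tv'_t .$$
By induction on $j$, the displacement made by \textsf{Run}$(j,\cdot)$ is $(1-\gamma)^{j+1}/T$ times the sum of $J\hat z_t'$ over its steps. So the final point is $JZ$.

The final point and all the points $u'_t$ have $\|z(u)\|_1\le M$. Since $a_k\ge1/\kappa$, their coordinates are at least $-\log(\kappa M)$. This proves the first two conditions in Eq.~(\ref{eq:goal}). Lemma~\ref{lem:est} and the convexity of $g$ give the third:
$$Z_k\ge\frac{a_k}{3eT}\sum_tg(u'_{t,k})\ge\frac{a_k}{9}\,g\big((U\bar v)_k\big)\ge\frac{a_k}{9\big(1+(U\bar v)_k^+\big)}.$$

It remains to count operations. The steps cost $\tO(T\kappa r)$ in total. For a refresh in Line 1, $B(u,u')$ is the term of $\mathcal B$ belonging to that step. For a refresh in Line 2, it is the term belonging to the first recursive call. By Lemma~\ref{lem:cost}, all refreshes together cost $\tO(r(T+\kappa\mathcal B))=\tO(r\kappa W)$.

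Each $\hat z'_t$ is the current $\underline z$ plus a vector with at most $q$ nonzero entries. So $Z$ can be accumulated within the same bound, by recording when each $\underline z_k$ last changed. A run that exceeds the operation bound is stopped.
\end{proof}

\section{Solving Linear Inequalities}\label{sec:lp}
Let $A\in\IR^{N\times d}$ have rank $d$ and unit rows $A_i^\top$. Suppose that an unknown unit vector $x^\star$ satisfies $Ax^\star\ge\nu\one$, where $\nu>0$ is given. We want to find $x$ with $Ax>0$, with failure probability at most $\vartheta\le1/2$.

For a sufficiently large absolute constant $C_0$, set
$$\ell=C_0\log\frac N{\nu\vartheta},\qquad\beta=\frac1{\log_2(2N)},\qquad\kappa=\frac{2N}d,\qquad\eta=\ell^{-4},\qquad K=\frac{18}\eta .$$

\subsection{The Relationship between Slacks and Weights}
The algorithm keeps a point $x$, a shift $t>0$, the slacks $s=t\one+Ax>0$, and positive row weights $\pi\in\IR^N$. It makes the products $\pi_is_i$ grow faster than $t\cdot\pi^\top Ax^\star$. This forces $s_i>t$ in the end. The argument is in the spirit of rescaling algorithms~\cite{Chu}. As in the work of Lee and Sidford~\cite{LS}, Lewis weights are used to replace $N$ by $d$.

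\begin{proposition}[\cite{CP,CLMMPS}]\label{prop:lewis}
For every $\pi>0$ there is a unique $\sigma>0$ such that
\begin{equation}
\sigma_i^2=A_i^\top H^{-1}A_i,\qquad H=\sum_i\frac{\pi_i}{\sigma_i}A_iA_i^\top .\label{eq:lewis}
\end{equation}
The numbers $\tau_i=\pi_i\sigma_i$ are the $\ell_1$ Lewis weights of $\mathrm{diag}(\pi)A$. They satisfy $\tau_i\le1$ and $\sum_i\tau_i=d$. For an absolute constant $c>0$, each of the following holds with probability at least $1-Ne^{-c\ell}$.
\begin{enumerate}
\item Estimates with $\tau_i\le\hat\tau_i\le2\tau_i$ can be computed in $(Nd+d^\omega)\ell^{O(1)}$ operations.
\item Given such estimates, keep each index $i$ independently with probability $p_i=\min\{1,\ell\hat\tau_i\}$. Then $O(\ell d)$ indices are kept, and
$$\sum_{i\ \mathrm{kept}}\frac{\pi_i}{p_i\sigma_i}A_iA_i^\top\succeq\tfrac12H.$$
\end{enumerate}
\end{proposition}

The first item is the iteration of~\cite{CP}, run with the leverage score estimates of~\cite{CLMMPS}. The second is leverage score sampling for the rows $\sqrt{\pi_i/\sigma_i}\,A_i^\top$, whose leverage scores are the $\tau_i$. We need two standard consequences of Eq.~(\ref{eq:lewis}). Write $\|x\|_H^2=x^\top Hx$.

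\begin{lemma}\label{lem:mono}
If $\pi'\ge\pi$, then $\sigma'\le\sigma$. Also, for every $x$ and $i$,
$$|A_i^\top x|/\sigma_i\le\|x\|_H\le\sum_j\pi_j|A_j^\top x|.$$
\end{lemma}
\begin{proof}
Let $c=\max_i\sigma_i'/\sigma_i$. Then $H'\succeq H/c$, so $\sigma'\le\sqrt c\,\sigma$. Hence $c\le\sqrt c$, that is, $c\le1$. The first displayed inequality is the Cauchy--Schwarz inequality. Substituting it into $\|x\|_H^2=\sum_j\pi_j(A_j^\top x)^2/\sigma_j$ gives the second.
\end{proof}

The algorithm maintains a number $\mu>0$ such that
\begin{equation}
\pi_is_i\ge\mu\chi_i\quad(i\le N),\qquad\text{where }\chi_i=\max\{1/\kappa,\ \tau_i^{1-\beta}\}.\label{eq:inv}
\end{equation}
This holds at the start, where $x=0$, $t=\mu=1$ and $\pi=\one$. Note that $\chi_i\ge\tau_i$. By concavity, $\sum_i\tau_i^{1-\beta}\le N^\beta d^{1-\beta}\le2d$, so $\sum_i\chi_i\le3d$. The exponent $1-\beta$ ensures that raising $\pi_i$ improves inequality $i$ even if $\sigma_i$ does not change.

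\subsection{Constructing The Matrix $J$}
A phase begins by computing $\hat\tau$ and sampling as in Proposition~\ref{prop:lewis}. Let $C$ be the matrix with rows $4\pi_iA_i^\top/\hat\tau_i$ for the kept indices. Except with probability $O(Ne^{-c\ell})$, for an absolute constant $c>0$,
\begin{equation}
C^\top C\succeq H,\qquad\|Cx^\star\|_1\le8\ell\,\pi^\top Ax^\star .\label{eq:C}
\end{equation}
The first inequality follows from Proposition~\ref{prop:lewis}, since $p_i\ge\tau_i$ and $\hat\tau_i\le2\tau_i$. For the second, $\|Cx^\star\|_1$ is a sum of independent nonnegative terms with total mean at most $4\ell\,\pi^\top Ax^\star$. By Lemma~\ref{lem:mono}, each term is at most $4\pi^\top Ax^\star$. The Chernoff bound applies.

Compute
$$\hat A=\mu\,\mathrm{diag}(s)^{-1}A,\qquad E=C(C^\top C)^{-1},$$
at a cost of $\tO(Nd+d^\omega)$. Let $G=\hat AE^\top$, which is not formed. It satisfies $GC=\hat A$.

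\begin{lemma}\label{lem:G}
Every row of $G$ has Euclidean norm at most $1$, and $G$ has spectral norm at most $\sqrt\kappa$.
\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:inv}) and Eq.~(\ref{eq:C}), row $i$ has squared norm
$$\frac{\mu^2}{s_i^2}A_i^\top(C^\top C)^{-1}A_i\le\frac{\mu^2\sigma_i^2}{s_i^2}=\Big(\frac{\mu\tau_i}{\pi_is_i}\Big)^2\le1.$$
Since $\chi_i^2\ge\tau_i/\kappa$, we also have $\mu^2/s_i^2\le\pi_i^2/\chi_i^2\le\kappa\pi_i/\sigma_i$. Thus $\hat A^\top\hat A\preceq\kappa H\preceq\kappa C^\top C$. It follows that $G^\top G\preceq\kappa\,C(C^\top C)^{-1}C^\top\preceq\kappa I$.
\end{proof}

Now take
$$U=\begin{pmatrix}\hat A&0\\0&-E\\0&E\end{pmatrix},\quad
V=\begin{pmatrix}0&\hat A\\E&0\\-E&0\end{pmatrix},\quad
J=UV^\top=\begin{pmatrix}0&G&-G\\-G^\top&0&0\\G^\top&0&0\end{pmatrix}.$$
Give the first $N$ coordinates the weights $a_i=K^2\max\{1/\kappa,\hat\tau_i^{1-\beta}\}$, so that $K^2\chi_i\le a_i\le2K^2\chi_i$. Give the other coordinates weight $1$.

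By Lemma~\ref{lem:G} and $\kappa\ge2$, Eq.~(\ref{eq:ass}) holds with $r=2d$ and $W=O(\ell^8d)$. Hence $r\kappa W=\tO(Nd)$, and $\Lambda=O(\log(N\ell))\le\ell$. Apply Theorem~\ref{th:pair} up to $\lceil\ell\rceil$ times, until the check succeeds. Let $Y$ be the first $N$ entries of $Z$, let $v$ be the first $d$ entries of $\bar v$, and let $u=\hat Av$. Then
\begin{equation}
\|G^\top Y\|_\infty\le\ell,\qquad u\ge-\ell\one,\qquad Y_i(1+u_i^+)\ge K^2\chi_i/9 .\label{eq:phase}
\end{equation}

\subsection{Updating the Slacks and the Weights}
The phase ends with the update
$$t'=(1+\eta\ell)t,\qquad x'=(1+\eta\ell)x+\eta\mu v,\qquad\pi_i'=\pi_i+\eta\mu Y_i/s_i,\qquad\mu'=2^\beta\mu .$$
Then $\pi'\ge\pi$ and $s_i'=s_i(1+\eta(\ell+u_i))\ge s_i$. By Lemma~\ref{lem:mono}, $\tau_i'/\tau_i\le\pi_i'/\pi_i$, and so $\chi_i'/\chi_i\le(\pi_i'/\pi_i)^{1-\beta}$. Therefore
\begin{equation}
\frac{\pi_i's_i'}{\chi_i'}\ge\frac{\pi_is_i}{\chi_i}\cdot\frac{s_i'}{s_i}\cdot\Big(\frac{\pi_i'}{\pi_i}\Big)^\beta .\label{eq:gain}
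\end{equation}
We check in three cases that the right side is at least $\mu'$.

\paragraph{The Case: $\pi_is_i\ge2\mu\chi_i$.}
The first factor in Eq.~(\ref{eq:gain}) is already at least $2\mu\ge\mu'$.

\paragraph{The Case: $1+u_i^+\ge K$.}
Here $s_i'/s_i\ge1+\eta K\ge2$.

\paragraph{The Case: $\pi_is_i<2\mu\chi_i$, $1+u_i^+<K$.}
Eq.~(\ref{eq:phase}) gives $Y_i\ge K\chi_i/9$. Hence
$$\frac{\pi_i'}{\pi_i}=1+\frac{\eta\mu Y_i}{\pi_is_i}\ge1+\frac{\eta K}{18}=2 .$$

So every phase preserves Eq.~(\ref{eq:inv}), and we obtain the following theorem.

\begin{theorem}\label{th:lp}
Let $A\in\IR^{N\times d}$ have rank $d$ and unit rows, and let $Ax^\star\ge\nu\one$ for some unit vector $x^\star$. With probability at least $1-\vartheta$, a point with $Ax>0$ can be found in
$$(Nd+d^\omega)\log^{O(1)}\big(N/(\nu\vartheta)\big)$$
operations.
\end{theorem}
\begin{proof}
Run $k=\lceil(2/\beta)\log_2(2\kappa N/\nu)\rceil=O(\ell^2)$ phases. For large $C_0$, they all succeed with probability at least $1-\vartheta$. By $GC=\hat A$, Eq.~(\ref{eq:C}) and Eq.~(\ref{eq:phase}), each phase has
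$$(\pi'-\pi)^\top Ax^\star=\eta\,Y^\top GCx^\star\le\eta\|G^\top Y\|_\infty\|Cx^\star\|_1\le8\eta\ell^2\,\pi^\top Ax^\star .$$
So each of $t$ and $\pi^\top Ax^\star$ grows by a factor of at most $1+8\ell^{-2}\le2^{\beta/4}$ per phase. After $k$ phases,
$$\mu=2^{\beta k},\qquad t\le2^{\beta k/4},\qquad\nu\pi_i\le\pi^\top Ax^\star\le N2^{\beta k/4}.$$
By Eq.~(\ref{eq:inv}), $s_i/t\ge\mu/(\kappa\pi_it)\ge\nu2^{\beta k/2}/(\kappa N)\ge2$. Hence $Ax=s-t\one>0$.
\end{proof}

\section{Minimizing a Linear or Convex Quadratic Function}\label{sec:qp}
A square can be approximated to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ linear inequalities. This idea is due to Ben-Tal and Nemirovski~\cite{BN}, and we use the folding identity behind Yarotsky's approximation of the square~\cite{Yar}. In the next theorem, linear programming is the case $Q=0$.

\begin{theorem}\label{th:qp}
Let $\mathcal K=\{x\in\IR^d:Ax\ge h\}$ be given by $N$ inequalities, and let $q(x)=\|Qx\|_2^2+c^\top x$, where $Q$ has at most $2d$ rows. Suppose that, for a given $R\ge2$, all entries of $A,h,Q,c$ lie in $[-R,R]$, that $\mathcal K\subseteq[-R,R]^d$, and that some point $x^\circ$ has $Ax^\circ\ge h+\one/R$. Let $\varepsilon,\vartheta\in(0,1/2]$. With probability at least $1-\vartheta$, a point $x\in\mathcal K$ with $q(x)\le\min_{\mathcal K}q+\varepsilon$ can be found in
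$$(Nd+d^\omega)\log^{O(1)}\big(NR/(\varepsilon\vartheta)\big)$$
operations.
\end{theorem}
\begin{proof}
Below, ``polynomial'' means polynomial in $NR/\varepsilon$. Let $x^\star$ be a minimizer, with value $q^\star$. Put $\varrho=dR^2$ and $u_k=(Qx)_k/\varrho$, so that $|u_k|\le1$ on $\mathcal K$. Let $p$ be the least positive integer with $18d\varrho^24^{-p}\le\varepsilon/4$. Add variables $t_{k,1},\ldots,t_{k,p}$ and the constraints
$$t_{k,1}\ge|u_k|,\qquad t_{k,l+1}\ge|2t_{k,l}-1|\quad(l<p),\qquad t_{k,p}\le2.$$
Define the affine function
$$\tilde q(x,t)=c^\top x+\varrho^2\sum_k\sum_{l=1}^p4^{1-l}\big(t_{k,l}-\tfrac14\big).$$
Apply the identity $t^2=(t-\frac14)+\frac14(2t-1)^2$ repeatedly. Every feasible point satisfies
\begin{equation}
u_k^2\le\sum_{l=1}^p4^{1-l}\big(t_{k,l}-\tfrac14\big)+4^{-p}(2t_{k,p}-1)^2,\label{eq:fold}
\end{equation}
and therefore $q(x)\le\tilde q(x,t)+\varepsilon/4$.

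We next find a point with slack in every constraint. For a small $\eta>0$, take $x=(1-\eta)x^\star+\eta x^\circ$. Define $\bar t_{k,1}=|u_k|$ and $\bar t_{k,l+1}=|2\bar t_{k,l}-1|$. These numbers lie in $[0,1]$ and give equality in Eq.~(\ref{eq:fold}), so $\tilde q(x,\bar t)\le q(x)$. Put $t_{k,l}=\bar t_{k,l}+3^l\eta$. If $3^p\eta\le1/2$, then all constraints have slack at least $\eta/R$, and
$$\tilde q(x,t)\le q^\star+\eta\big(q(x^\circ)-q^\star\big)+24d\varrho^2\eta .$$
An inverse polynomial $\eta$ meets this condition and makes the right side at most $q^\star+\varepsilon/8$.

For a level $\zeta$ of polynomial size, add the constraint $\tilde q\le\zeta$. Homogenize with a new variable $x_0$ and the row $x_0\ge0$, and normalize the rows. The resulting matrix has $N+O(dp)$ rows and $O(dp)$ columns. It has full column rank, because $\mathcal K$ is bounded. If $\zeta\ge q^\star+\varepsilon/4$, the point above shows that Theorem~\ref{th:lp} applies with an inverse polynomial $\nu$.

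Now bisect on $\zeta$, starting from an interval of polynomial length that contains $[q^\star,q^\star+1]$. At each level, run the algorithm of Theorem~\ref{th:lp} up to its operation bound, and accept the level only if the output satisfies the system strictly. Divide $\vartheta$ among the logarithmically many calls. Then every tested level $\zeta\ge q^\star+\varepsilon/4$ is accepted. Once the interval has length at most $\varepsilon/4$, we hold a feasible point with $\tilde q\le q^\star+\varepsilon/2$. It has $q(x)\le q^\star+\varepsilon$.
\end{proof}

\section{The Feature Screening Algorithm}
We return to the SVM. Replacing $X$ by $X/\lambda$ and $w$ by $\lambda w$, we may assume that $\lambda=1$. In terms of the original data, let
$$R=\max\Big\{2,\ \max_j\frac{\|f_j\|_2}\lambda\Big\},\quad\varepsilon_1=\min\Big\{\varepsilon,\frac{\delta^2}{16R^2}\Big\},\quad\eta=\frac{\varepsilon_1}{4n},\quad\zeta=\frac\eta{10m}.$$
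Theorem~\ref{th:qp} applies to the dual, which has only $n$ variables. The test in Eq.~(\ref{eq:test}) also needs a primal point. We obtain one by perturbing the penalties, so that at most $n$ features remain close to being active.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Input:} $X$, $y$, $\varepsilon$, $\delta$, with $\lambda=1$.\\
\textbf{Output:} a list $\mathbb L$ of retained features and a model $(w,b)$.
\begin{enumerate}
\item Draw $\lambda_1,\ldots,\lambda_m$ independently and uniformly from $[1-\eta,1]$.
\item Solve Eq.~(\ref{eq:dual}) with the bounds $|\hat f_j^\top\alpha|\le\lambda_j$, to accuracy $\zeta^2/(8R^2)$, by Theorem~\ref{th:qp}. Call the result $\alpha$.
\item Let $\mathbb S=\{j:\lambda_j-|\hat f_j^\top\alpha|\le\zeta/2\}$. Restart if $|\mathbb S|>n$.
\item Minimize $P(w,b)$ over $b$ and over $w$ supported on $\mathbb S$, to accuracy $\varepsilon_1/4$, by Theorem~\ref{th:qp}.
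\item Restart unless $\alpha$ is feasible for Eq.~(\ref{eq:dual}) and $P(w,b)-D(\alpha)\le\varepsilon_1$.
\item Return $(w,b)$ and $\mathbb L=\{j:|\hat f_j^\top\alpha|+\|f_j\|_2\sqrt{2\varepsilon_1}\ge1\}$.
\end{enumerate}
\end{minipage}}
\end{center}

Both calls to Theorem~\ref{th:qp} use $\vartheta=1/10$. A call that returns no point causes a restart.

\begin{theorem}\label{th:svm}
For every data set, every $\lambda>0$ and all $\varepsilon,\delta\in(0,1)$, the algorithm uses
$$(mn+n^\omega)\log^{O(1)}\big(mnR/(\varepsilon\delta)\big)$$
operations in expectation. Its output always has the following properties.
\begin{enumerate}
\item Every feature outside $\mathbb L$ has zero weight in every minimizer of $P$.
\item Every feature that is inactive by a margin $\delta$ lies outside $\mathbb L$.
\item The vector $w$ has at most $n$ nonzero entries, and $P(w,b)\le\min P+\varepsilon$.
\end{enumerate}
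\end{theorem}
\begin{proof}
\emph{Correctness.} Items 1 and 3 follow from the checks in Lines 3 and 5, together with Eq.~(\ref{eq:gap}). If $j\in\mathbb L$, then Eq.~(\ref{eq:gap}) gives $|\hat f_j^\top\alpha^\star|\ge1-2R\sqrt{2\varepsilon_1}>1-\delta$. This is item 2.

\emph{The cost of Line 2.} Let $\alpha^\circ$ be the maximizer of the perturbed dual. From $D(\alpha^\circ)\ge D(0)=0$ we get $\|\alpha^\circ\|_2\le2\sqrt n$, so we may add the constraints $\alpha\le2n\one$. Eliminate one variable with $y^\top\alpha=0$, at a cost of $O(mn)$. Let $n_i$ be the size of the class of sample $i$. The point $\alpha_i=1/(8Rn_i)$ satisfies the equality and has slack at least $1/(8Rn)$ in every inequality. So Theorem~\ref{th:qp} applies with $N=O(m+n)$, $d=n-1$, and a range parameter polynomial in $nR$.

\emph{The cost of Line 4.} We minimize $\frac12\|\xi\|_2^2+\sum_{j\in\mathbb S}t_j$ subject to $|w_j|\le t_j$ and $\xi_i\ge1-y_i(w^\top x_i+b)$. Comparison with $w=0$, $b=0$ shows that a minimizer has $\sum_jt_j\le n/2$ and $\|\xi\|_2\le\sqrt n$. Since both classes occur, it also has $|b|\le1+\sqrt n+nR/2$. We may therefore restrict all variables to $[-4nR,4nR]$. The point $w=0$, $b=0$, $t=\one$, $\xi=2\cdot\one$ has slack at least $1$. So Theorem~\ref{th:qp} applies with $N,d=O(n)$.

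\emph{The probability of a restart.} Let $\alpha^{-j}$ maximize the perturbed dual without feature $j$. The gradient $\one-\alpha^\circ$ is a nonnegative combination of outer normals of constraints that are tight at $\alpha^\circ$. By Carath\'eodory's theorem, $n$ of them suffice. Hence $\alpha^{-j}\ne\alpha^\circ$ for at most $n$ features.

Since $\alpha^{-j}$ is independent of $\lambda_j$,
$$\Pr\big[0\le\lambda_j-|\hat f_j^\top\alpha^{-j}|\le\zeta\big]\le\frac\zeta\eta=\frac1{10m}.$$
So, with probability at least $9/10$, at most $n$ features have slack at most $\zeta$ at $\alpha^\circ$. Assume this, and assume that both calls to Theorem~\ref{th:qp} succeed. All of this holds with probability at least $7/10$.

Eq.~(\ref{eq:gap}) for the perturbed problem gives $\|\alpha-\alpha^\circ\|_2\le\zeta/(2R)$. Thus $\mathbb S$ contains every feature that is tight at $\alpha^\circ$, and only features with slack at most $\zeta$ there. In particular $|\mathbb S|\le n$, and deleting the features outside $\mathbb S$ does not change the perturbed dual optimum. By strong duality, some model supported on $\mathbb S$ has perturbed primal value $D(\alpha^\circ)\le n/2$. Its unperturbed value is at most
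$$\frac{D(\alpha^\circ)}{1-\eta}\le D(\alpha^\circ)+\eta n=D(\alpha^\circ)+\frac{\varepsilon_1}4 .$$
Each of the two calls adds an error of at most $\varepsilon_1/4$. Also, $\alpha$ is feasible for Eq.~(\ref{eq:dual}), because $\lambda_j\le1$. So Line 5 accepts, and the expected number of attempts is at most $10/7$.
\end{proof}

The same proof covers the Lasso with responses $y\in[-1,1]^n$. One takes $D(\alpha)=y^\top\alpha-\frac12\|\alpha\|_2^2$ and $\hat f_j=f_j$, drops the sign and equality constraints, and uses $\alpha=0$ as the interior point. In Line 4 one drops $b$ and uses the constraints $\xi_i\ge|y_i-w^\top x_i|$. For both models, the total cost is nearly linear in the size of the data matrix as soon as $m\ge n^{\omega-1}$.

\end{document}
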